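\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OLP}{\ensuremath{\mathit{OL}^{+}}}
\newcommand{\OLA}{\ensuremath{\mathit{OL}^{\forall}}}
\newcommand{\OLE}{\ensuremath{\mathit{OL}^{\forall}_{\approx}}}
\newcommand{\Dsub}{\ensuremath{D_{<:}}}
\newcommand{\DK}{\ensuremath{D^{K}_{<:}}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\sub}{\mathrel{<:}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\ctx}{\mathrm{ctx}}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Aut}{\mathcal A}

\title{Orthologic Subtyping with Kernel Quantifiers\\ and Bad Bounds Is \Tower-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

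\begin{document}
\maketitle

\begin{abstract}
We extend orthologic subtyping (unions, intersections, negations, constructors with variance, and finitely many assumptions) with path-dependent types and with first-class quantifiers that carry arbitrary, possibly inconsistent, constraints. Transitivity is unrestricted. Quantifiers follow the kernel rule: the bodies of two quantified types are compared when their constraints agree, and subtyping never instantiates a quantifier. We show that subtyping is decidable and \Tower-complete. The same holds for subtyping in the Scala core calculus \Dsub{} with the kernel rule and bad bounds, whose decidability Hu and Lhot\'ak left open. The problem takes polynomial time when there are no type member declarations and no quantifier occurs in an assumption or a constraint.
\end{abstract}

\section{Introduction}

A type checker has to reason under hypotheses. Inside a method with a type parameter \texttt{B >: S <: T}, it knows $S\le B$ and $B\le T$, so it ought to know $S\le T$. Guilloud and Kun\v{c}ak~\cite{GK25} observe that the Scala compiler misses this consequence. They propose to base subtyping on ortholattices with covariant, contravariant and invariant constructors, where entailment from finitely many assumptions is decidable in polynomial time. They suggest using this to check polymorphic definitions with arbitrary \texttt{where} clauses.

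Their types have no binders, so the assumptions stay fixed during a query. This changes once a polymorphic function can be passed as a value. Its type, with its constraints, must then be compared with other types. The comparison adds assumptions, these may contain further quantified types, and transitivity can bring any of those into play. The question is whether complete reasoning with assumptions remains possible.

The same question arises in the foundations of Scala under the name of \emph{bad bounds}. In the calculus \Dsub{}~\cite{Amin16}, a variable $x:\{\ell:L..U\}$ yields $L\le x.\ell\le U$, whatever $L$ and $U$ are. Hu and Lhot\'ak~\cite{HL20} proved that subtyping in \Dsub{} is undecidable. They obtained a decidable fragment by two changes. The first restricts the quantifier rule to its \emph{kernel} form~\cite{CW85}, which requires equal bounds. The second removes transitivity through $x.\ell$. They showed that the second change alone does not give decidability, and listed the effect of the first change alone as unknown~\cite[Table~1]{HL20}.

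\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
 & without bad bounds & with bad bounds (full transitivity)\\ \hline
full quantifier rule & undecidable \cite{HL20} & undecidable \cite{HL20}\\
kernel quantifier rule & decidable \cite{Nieto17,HL20} & \textbf{decidable, \Tower-complete}
\end{tabular}
\caption{Subtyping in variants of \Dsub{}. The entry in bold is proved here.}
\label{tab:variants}
\end{table}

We show that transitivity need not be given up (Table~\ref{tab:variants}), even in the presence of all the orthologic connectives. We also determine its cost. \Tower{} is the class of problems solvable in time bounded by a tower of exponentials whose height is an elementary function of the input size. Completeness for it is under elementary reductions~\cite{Schmitz16}.

\paragraph{Contributions}
\begin{enumerate}
\item We define a system \OLA{} with the orthologic connectives, constructors, type members, assumptions, and constrained quantifiers under the kernel rule. We prove that its subtyping relation is decidable (Sections~\ref{sec:entail} and~\ref{sec:algorithm}). The proof also covers a variant \OLE{}, in which the constraints of two quantifiers need only be equivalent by reasoning that opens no quantifier.
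\item We show that the algorithm can be run in polynomial time when there are no type member declarations and all assumptions and constraints are quantifier-free (Section~\ref{sec:algorithm}).
\item We prove that \OLA{} is conservative over \Dsub{} with the kernel rule and bad bounds. Subtyping in that calculus is therefore decidable (Section~\ref{sec:dsub}).
\item We prove \Tower-hardness for all three systems (Section~\ref{sec:lower}). For \OLA{} and \OLE{}, it suffices to have type variables, unary covariant constructors and constrained quantifiers.
\end{enumerate}

All results concern subtyping. We do not treat the typing of terms, or the \emph{strong} kernel rule that Hu and Lhot\'ak list in the same open entry.

\section{Assumptions under Quantifiers in Type Checkers}

\paragraph{First-Class Constraints}
We write $\forall X[C].\,T$ for the type that quantifies over the $X$ satisfying the inequalities $C$. The kernel rule compares two such types by assuming $C$ and comparing the bodies. It gives, for example,
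\[
\forall B[S\le B,\ B\le T].\,(S\to S)\ \le\ \forall B[S\le B,\ B\le T].\,(S\to T).
\]
Constraints may be recursive, as in $X\le \s{Ordered}(X)$, or express disjointness, as in $X\wedge Y\le\bot$. The dependent function type $\forall(x:B)\,T$ becomes $\forall x[x\le B].\,T$, where the term variable $x$ stands for its singleton type.

\paragraph{Why Proof Search Does Not Terminate}
Consider the goal $X\le Y$ under the assumptions
\[
X\le\forall Z[C].\,X,\qquad \forall Z[C].\,Y\le Y .
\]
Transitivity and the kernel rule reduce the goal to itself, with a copy of $C$ added for a fresh $Z$. We cannot reject the repeated goal: if $C$ is $X\le Z,\ Z\le Y$, it holds on the second visit. We cannot wait for the context to repeat either, since every visit adds a variable. If $C$ contains quantifiers, each new variable may in turn generate new variables that refer to it.

\paragraph{Two Histories}
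A goal can compare types taken from unrelated assumptions, so a new variable is introduced in two unrelated scopes at once. The kernel rule ensures that both scopes add the same information to the context. Each side of the goal can therefore explain the whole context by a history of its own, in which scopes are nested as in the input. Such a history is a tree of bounded height. This observation leads to the upper bound. For the lower bound, we show that subtyping can build such trees and compare their branches.

\section{Preliminaries on Orthologic Types}

An \emph{ortholattice} is a bounded lattice with an order-reversing involution $\neg$ such that $a\wedge\neg a=\bot$. Each argument of a \emph{constructor} is declared covariant, contravariant or invariant. An \emph{\OLP{} algebra} is an ortholattice with an operation for each constructor, monotonic in the covariant arguments and antimonotonic in the contravariant ones. We use the following result.

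\begin{theorem}[Guilloud and Kun\v{c}ak~{\cite[Sections 4 and 5]{GK25}}]\label{thm:gk}
Given a finite set $B$ of inequalities between \OLP{} terms and an inequality $G$, one can decide in polynomial time whether $G$ holds in every \OLP{} algebra under every valuation that satisfies $B$.
\end{theorem}

\begin{definition}[Types]
There are type variables $X$ and term variables $x$, and $\alpha$ ranges over both sorts. Labels $\ell$ range over a given finite set. Types are
\[
T ::= X \mid x \mid x.\ell \mid \top \mid \bot \mid T\wedge T \mid T\vee T \mid \neg T \mid F(T,\dots,T) \mid \forall\alpha[C].\,T .
\]
The \emph{header} $C$ is a finite list of inequalities between types. The variable $\alpha$ is bound in the header and the body, and we identify types up to renaming of bound variables. For each label, the constructors include the \emph{declaration} $\{\ell:L..U\}$, contravariant in $L$ and covariant in $U$.
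\end{definition}

The \emph{atoms} are the types $X$, $x$, $x.\ell$ and the quantified types. Every type is an \OLP{} term over atoms. Its subterms in this sense are its \emph{surface} subterms. We write $B\models_0 G$ for the relation of Theorem~\ref{thm:gk}, with atoms treated as variables. Types are measured as trees. A \emph{renaming} is any sort-preserving map from variables to variables, not necessarily injective.

\begin{definition}[Surface Entailment]
We write $B\models G$ if $G$ is in the least set of inequalities that contains $B$, is closed under $\models_0$, and is closed under the \emph{selection rule}:
\[
\text{from } x\le\{\ell:L..U\} \text{ infer } L\le x.\ell \text{ and } x.\ell\le U .
\]
Two sets of inequalities are \emph{equivalent} if each entails all members of the other under $\models$.
\end{definition}

Both closure conditions are preserved by renamings, and hence so is $\models$.

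\begin{definition}[Models]
A \emph{model} is an \OLP{} algebra with a valuation $v$ of the atoms such that, for all $x,\ell$ and all elements $a,b$,
\[
v(x)\le\{\ell:a..b\}\quad\text{implies}\quad a\le v(x.\ell)\le b .
\]
\end{definition}

\begin{lemma}\label{lem:models}
$B\models G$ if and only if every model of $B$ satisfies $G$. For finite $B$ this is decidable in exponential time, and in polynomial time if $B$ and $G$ contain no declaration.
\end{lemma}
\begin{proof}
The closure conditions are sound in models. Conversely, the types modulo equality entailed by $B$ form an \OLP{} algebra that satisfies exactly the consequences of $B$. Each element is the value of a type, so the selection rule makes this algebra a model.

Now let $B$ be finite. Let $V$ be a finite nonempty set of term variables containing those free in $B$ and $G$. Let $\Delta_\ell$ be the set of declarations with label $\ell$ at the surface of $B$ and $G$. For $I\subseteq\Delta_\ell$, possibly empty, let $L_I$ be the meet of the lower bounds in $I$, and $U_I$ the join of the upper bounds. Let $B'$ be the least superset of $B$ such that, for all $x\in V$, $\ell$ and $I\subseteq\Delta_\ell$,
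\begin{equation}\label{eq:saturate}
B'\models_0 x\le\textstyle\bigvee I\quad\text{implies}\quad (L_I\le x.\ell),\ (x.\ell\le U_I)\in B' .
\end{equation}
By Theorem~\ref{thm:gk}, we can compute $B'$ and test $B'\models_0G$ within the stated time. We show that this test is correct.

Since $\bigvee I\le\{\ell:L_I..U_I\}$, every member of $B'$ follows from $B$. For the converse, take the algebra of types modulo the equalities that follow from $B'$ under $\models_0$, and write $[T]$ for the class of $T$. Redefine its declaration operations by
\[
\{\ell:a..b\}=\bigvee\{[\delta] : \delta=\{\ell:L..U\}\in\Delta_\ell,\ a\le[L],\ [U]\le b\}.
\]
The new operation has the right variance. It agrees with the old one at $([L],[U])$ whenever $\{\ell:L..U\}\in\Delta_\ell$. Hence the types in $B'$ and $G$ keep their values. By~\eqref{eq:saturate}, the model condition holds for $x\in V$. For every other $x$, copy the values of $x_0$ and $x_0.\ell$ for a fixed $x_0\in V$. We obtain a model of $B$ that satisfies $G$ only if $B'\models_0G$.
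\end{proof}

We will also need a standard way to turn a preorder into an ortholattice.

\begin{lemma}[Embedding]\label{lem:embed}
Let $(P,\preceq)$ be a preorder with a least element $0$ and a greatest element $1$. Suppose $P$ interprets some constructors without invariant arguments, respecting their variance. There are an \OLP{} algebra $M$ and a map $e:P\to M$ such that:
\begin{enumerate}
\item $p\preceq q$ if and only if $e(p)\le e(q)$, and $e$ preserves the bounds and the interpreted constructors;
\item if $e(p)\le F(\vec a)$, then either $p\preceq 0$, or $P$ interprets $F$ and $p\preceq F(\vec q)$ for some $\vec q$ with $e(q_i)\le a_i$ in covariant positions and $a_i\le e(q_i)$ in contravariant positions.
\end{enumerate}
\end{lemma}
\begin{proof}
If $1\preceq0$, take the one-element algebra. Otherwise let $\mathcal L$ be the complete lattice of nonempty down-closed subsets of $P$, and let $e(p)=\{q:q\preceq p\}$. Form $M$ from $\mathcal L$ and a dual copy of $\mathcal L$ by identifying their least elements and their greatest elements. Negation exchanges each element with its copy. Let $F(\vec a)$ be the join in $\mathcal L$ of the $e(F(\vec q))$ for the tuples $\vec q$ described in (2), or $\bot$ if $P$ does not interpret $F$. Then (1) follows from variance, and (2) holds because nonempty joins in $\mathcal L$ are unions.
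\end{proof}

\section{Entailment Problem for Orthologic Types with Quantifiers}\label{sec:entail}

\begin{definition}[\OLA{} and \OLE{}]
A judgment $A\vdash S\le T$ consists of a finite set $A$ of inequalities, its \emph{context}, and a goal. Both systems have the rules of Figure~\ref{fig:rules}. In \OLA{}, headers $C$ and $C'$ \emph{match} if they are identical. In \OLE{}, they match if $A\cup C$ and $A\cup C'$ are equivalent.
\end{definition}

\begin{figure}[ht]
\[
\frac{A\vdash G_1\quad\cdots\quad A\vdash G_k\qquad A\cup\{G_1,\dots,G_k\}\models G}{A\vdash G}\ \textsc{Surface}\quad(k\ge0)
\]
\[
\frac{A\cup C\vdash S\le T\qquad C\text{ and }C'\text{ match}\qquad \alpha\text{ not free in }A}{A\vdash\forall\alpha[C].\,S\le\forall\alpha[C'].\,T}\ \textsc{All}
\]
\caption{Deduction rules.}\label{fig:rules}
\end{figure}

The \textsc{Surface} rule includes assumptions, selection, and transitivity through an arbitrary type. The variant \OLE{} sees through type aliases: under $x\le\{\ell:T..T\}$, the headers $y\le x.\ell$ and $y\le T$ match. This section and the next apply to both systems.

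\begin{theorem}[Decidability]\label{thm:main}
Derivability in \OLA{} and in \OLE{} is decidable. For a judgment of size $n$ whose quantifiers are nested to depth $d$, counting nesting through headers as well as bodies, the time is $(d+1)$-fold exponential in a polynomial in $n$. In particular, both problems are in \Tower{}.
\end{theorem}

The proof bounds the number of nested uses of \textsc{All} that a derivation needs. We establish the bound here and give the algorithm in Section~\ref{sec:algorithm}.

\subsection{Ranks and Locality}

\begin{definition}[Rank]
Let $Q_0(A)=\emptyset$, and write $A\vdash_hG$ if $A\cup Q_h(A)\models G$. Let $Q_{h+1}(A)$ be the set of inequalities that \textsc{All} derives in context $A$ from a premise that holds with $\vdash_h$. The \emph{rank} of $A\vdash G$ is the least $h$ with $A\vdash_hG$, or $\infty$ if there is none.
\end{definition}

The sets $Q_h(A)$ increase with $h$, and a judgment is derivable exactly when its rank is finite. We regard $Q_h(A)$ also as a binary relation on quantified types.

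\begin{lemma}[Renaming]\label{lem:rename}
If $A\vdash_hG$, $\theta$ is a renaming and $B\models A\theta$, then $B\vdash_hG\theta$.
\end{lemma}
\begin{proof}
We use induction on $h$. It suffices to show $Q_h(A)\theta\subseteq Q_h(B)$. Consider an instance of \textsc{All} with variable $\alpha$, headers $C,C'$ and premise $A\cup C\vdash_{h-1}S\le T$. Let $\theta'$ send $\alpha$ to a fresh variable and agree with $\theta$ elsewhere. Then $B\cup C\theta'\models(A\cup C)\theta'$, so $B\cup C\theta'\vdash_{h-1}S\theta'\le T\theta'$ by induction. The headers $C\theta'$ and $C'\theta'$ match in context $B$, because $\models$ is preserved by renamings and $B\models A\theta'$.
\end{proof}

In particular, equivalent contexts give the same ranks, and the choice of the fresh variable in \textsc{All} is immaterial. It follows that $Q_h(A)$ is \emph{transitive}: two consecutive instances of \textsc{All} can be opened with the same variable, their premises then have equivalent contexts, and these premises compose without raising the rank.

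\begin{lemma}[Locality]\label{lem:local}
Let $\Sigma$ be the set of quantified surface subterms of $A$ and $G$. Then $A\vdash_hG$ if and only if $A\cup(Q_h(A)\cap\Sigma^2)\models G$.
\end{lemma}
\begin{proof}
The `if' direction is immediate. For the other, take a model of $A\cup(Q_h(A)\cap\Sigma^2)$ with valuation $v$. For every quantified type $\rho$, put
\[
v'(\rho)=\bigvee\{v(\sigma):\sigma\in\Sigma,\text{ and }\sigma=\rho\text{ or }(\sigma\le\rho)\in Q_h(A)\},
\]
and let $v'$ agree with $v$ on the other atoms. This is again a model. It agrees with $v$ on $\Sigma$, so the types in $A$ and $G$ keep their values. It satisfies $Q_h(A)$ because that relation is transitive. Hence $G$ holds under $v'$, and so under $v$.
\end{proof}

\subsection{Unfoldings}

Fix an input judgment $A_0\vdash S_0\le T_0$ of size $n$ and depth $d$. Give its quantifiers distinct bound variables, different from its free variables. The quantifier occurrences $b=\forall\alpha_b[C_b].\,T_b$, ordered by nesting, form a tree below an added root $\varepsilon$. This tree has height $d$. Put $C_\varepsilon=A_0$.

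Let $\mathrm{Sub}(b)$ be the set of surface subterms of $C_b$ and $T_b$, and $\mathrm{Sub}(\varepsilon)$ that of $A_0,S_0,T_0$. The quantified members of $\mathrm{Sub}(b)$ are the children of $b$.

\begin{definition}[Unfolding]
An \emph{unfolding} is a finite rooted tree $\U$ with a map $\lambda$ to the tree of occurrences that sends the root to $\varepsilon$ and children to children. Its non-root nodes are distinct variables that do not occur in the input, and $u$ has the sort of $\alpha_{\lambda(u)}$. The renaming $\theta_u$ sends $\alpha_{\lambda(u')}$ to $u'$ for each non-root node $u'$ on the path to $u$, including $u$. Put
\[
\ctx(\U)=\bigcup_{u\in\U}C_{\lambda(u)}\theta_u .
\]
A type \emph{lives in} $\U$ if it belongs to $\mathrm{Sub}(\lambda(u))\theta_u$ for some node $u$.
\end{definition}

\begin{definition}[Anchored Judgment]
A judgment $A\vdash S\le T$ is \emph{anchored} if there are unfoldings $\U$ and $\V$ such that $S$ lives in $\U$, $T$ lives in $\V$, and $\ctx(\U)$ and $\ctx(\V)$ are both equivalent to $A$.
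\end{definition}

The input is anchored by the one-node unfolding. In general, a variable may have different parents, and different depths, in $\U$ and $\V$.

\begin{lemma}[Descent]\label{lem:descent}
If some anchored judgment has finite rank $h+1$, then some anchored judgment has rank $h$.
\end{lemma}
\begin{proof}
Let $A\vdash S\le T$ have rank $h+1$ and be anchored by $\U,\V$. By Lemma~\ref{lem:rename}, we may assume $A=\ctx(\U)$. Every surface subterm of the judgment then lives in $\U$ or in $\V$.

By Lemma~\ref{lem:local}, there are quantified surface subterms $\sigma,\tau$ with $(\sigma\le\tau)\in Q_{h+1}(A)\setminus Q_h(A)$. Otherwise the rank would be at most $h$. Choose a variable $z$ that occurs neither in the input nor in $\U,\V$, and write $\sigma=\forall z[C].\,S'$ and $\tau=\forall z[C'].\,T'$. The premise $A\cup C\vdash S'\le T'$ has rank exactly $h$. We show that it is anchored.

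In one of the two unfoldings, $\sigma=b\theta_u$ for a node $u$ and a child $b$ of $\lambda(u)$. Add $z$ to that unfolding as a child of $u$, with $\lambda(z)=b$, and call the result $\U'$. Then $C=C_b\theta_z$ and $S'=T_b\theta_z$. So $S'$ lives in $\U'$, and $\ctx(\U')$ is equivalent to $A\cup C$.

Starting again from $\U$ and $\V$, do the same for $\tau$. This gives an unfolding $\V'$ in which $T'$ lives, with $\ctx(\V')$ equivalent to $A\cup C'$. Since the headers match, $A\cup C'$ is equivalent to $A\cup C$.
\end{proof}

Let $\gamma=(n+1)^3$, $t_0=\gamma$, $t_{i+1}=\gamma\,2^{t_i}$, and $K=n^2t_d$.

\begin{lemma}[Counting]\label{lem:count}
The ranks of anchored judgments take at most $K$ values.
\end{lemma}
\begin{proof}
We may assume that the judgment is $\ctx(\U)\vdash S\le T$. Each of $S$ and $T$ is determined by a subterm occurrence of the input and a list of at most $d$ distinct variables, which replace the variables bound above that occurrence. The first list consists of nodes of $\U$. The second may also contain variables outside $\U$.

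Colour each node $u$ of $\U$ by $\lambda(u)$ and by its position, if any, in each of the two lists. There are at most $\gamma$ colours. The two occurrences and the isomorphism type of the coloured tree determine the judgment up to a bijective renaming, so they determine its rank.

Suppose that two children of a node have isomorphic coloured subtrees. These subtrees contain no listed variable, since each position colours at most one node. Delete one of them to obtain $\U'$. Let $\pi$ send the deleted subtree isomorphically onto the other one and fix all other variables. Then $\pi$ fixes $S$ and $T$, and
\[
\ctx(\U)\pi\subseteq\ctx(\U')\subseteq\ctx(\U).
\]
By Lemma~\ref{lem:rename}, applied in both directions, the deletion does not change the rank.

We may therefore assume that no two siblings have isomorphic subtrees. Such a tree is determined by the colour of its root and the set of isomorphism types of its immediate subtrees. So there are at most $t_i$ such trees of height at most $i$. Unfoldings have height at most $d$, and there are at most $n^2$ choices of the two occurrences.
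\end{proof}

\begin{theorem}[Rank Bound]\label{thm:rank}
If the input judgment is derivable, its rank is less than $K$.
\end{theorem}
\begin{proof}
If its rank is $h$, then by Lemma~\ref{lem:descent} each of $0,\dots,h$ is the rank of an anchored judgment. Lemma~\ref{lem:count} gives $h+1\le K$.
\end{proof}

\section{Subtyping Algorithm}\label{sec:algorithm}

\begin{figure}[ht]
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>\textbf{def} $\s{check}(A,G,h)$:\\
\>\>$Q\gets\emptyset$\\
\>\>\textbf{if} $h>0$, \textbf{for} each pair $(\sigma,\tau)$ of quantified surface subterms of $A$ and $G$:\\
\>\>\>\textbf{if} $\sigma=\forall\alpha[C].\,S$ and $\tau=\forall\alpha[C'].\,T$ with $\alpha$ fresh and $C,C'$ matching,\\
\>\>\>\textbf{and} $\s{check}(A\cup C,\ S\le T,\ h-1)$, \textbf{then} add $\sigma\le\tau$ to $Q$\\
\>\>\textbf{return} whether $A\cup Q\models G$
\end{tabbing}
\caption{Deciding $A\vdash_hG$.}\label{fig:check}
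\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:models} and~\ref{lem:local}, the procedure of Figure~\ref{fig:check} decides $\vdash_h$. By Theorem~\ref{thm:rank}, it suffices to call it with $h=K$.

Each recursive call adds a renamed header of the input to the context. Thus all judgments have size $O(nK)$, and there are $(nK)^{O(K)}$ calls. Each call makes polynomially many tests of $\models$, on inputs of size polynomial in $nK$. The total time is $2^{K^{O(1)}}$, and $K$ is $d$-fold exponential in a polynomial in $n$.
\end{proof}

The cost comes from quantifiers inside constraints. The examples of constrained polymorphism in~\cite{GK25} have none, and they fall under the next theorem.

\begin{theorem}[Polynomial Fragment]
In \OLA{} and \OLE{}, derivability is decidable in polynomial time for judgments that contain no declaration and in which no quantifier occurs in an assumption or a header.
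\end{theorem}
\begin{proof}
All contexts in the recursion are quantifier-free, so $\sigma$ and $\tau$ always come from the goal. The recursion therefore stops at depth $d$ for every $h\ge d$, and we may take $h=d$.

Name each bound variable by its sort and its nesting depth. Let $A_b$ consist of $A_0$ and the headers on the path to the occurrence $b$. By induction, a call at depth $j\ge1$ has a goal $T_b\le T_{b'}$ for occurrences $b,b'$ of depth $j$, and a context equivalent to both $A_b$ and $A_{b'}$. The induction step holds because matching headers give equivalent contexts. By Lemma~\ref{lem:rename}, the answer depends only on $(b,b')$. With memoization there are at most $n^2+1$ calls. Each takes polynomial time by Lemma~\ref{lem:models}.
\end{proof}

\section{Kernel \texorpdfstring{\Dsub{}}{D<:} with Bad Bounds}\label{sec:dsub}

The calculus \Dsub{} has one label, which we omit from declarations. Its types are $\top$, $\bot$, $\{L..U\}$, $x.\ell$ and $\forall(x:B)\,T$. A context $\Gamma$ is a list of bindings of distinct variables, each bound $\Gamma(x)$ mentioning only earlier variables. All judgments are well scoped.

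\begin{definition}[\DK{}]
Subtyping $\Gamma\vdash S\sub T$ in \DK{} is generated by reflexivity, transitivity, the axioms $\bot\sub T$ and $T\sub\top$, and the rules
\[
\frac{\Gamma\vdash L'\sub L\qquad\Gamma\vdash U\sub U'}{\Gamma\vdash\{L..U\}\sub\{L'..U'\}}\ \textsc{Bnd}
\qquad
\frac{\Gamma\vdash\Gamma(x)\sub\{L..U\}}{\Gamma\vdash L\sub x.\ell\quad\text{and}\quad\Gamma\vdash x.\ell\sub U}\ \textsc{Sel}
\]
\[
\frac{\Gamma,x:B\vdash S\sub T}{\Gamma\vdash\forall(x:B)\,S\sub\forall(x:B)\,T}\ \textsc{K-All}
\]
\end{definition}

Hu and Lhot\'ak phrase their open case with a bad bounds rule \textsc{BB} in place of transitivity. Lemma~\ref{lem:bb} in the appendix shows that the two presentations define the same relation.

We read $\forall(x:B)\,T$ as $\forall x[x\le B].\,T$, and $\Gamma$ as the set of inequalities $x\le\Gamma(x)$.

\begin{theorem}[Conservativity]\label{thm:conservative}
$\Gamma\vdash S\sub T$ holds in \DK{} if and only if $\Gamma\vdash S\le T$ holds in \OLA{}. Hence subtyping in \DK{} is decidable and in \Tower{}.
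\end{theorem}
\begin{proof}
Every rule of \DK{} is derivable in \OLA{}. For the converse, we use induction on the rank $h$. Let $\Sigma$ be as in Lemma~\ref{lem:local}. The premise of a pair in $Q_h(\Gamma)\cap\Sigma^2$ is a \Dsub{} judgment of smaller rank. So each such pair is derivable in \DK{}.

Apply Lemma~\ref{lem:embed} to the \Dsub{} types in the scope of $\Gamma$, preordered by $\sub$ and equipped with the declaration constructor. For $x$ declared in $\Gamma$, put $v(x)=e(\Gamma(x))$ and $v(x.\ell)=e(x.\ell)$. Put $v(\sigma)=e(\sigma)$ for the quantified types of this preorder. Each type $T$ of the preorder then has value $e(T)$.

We check the model condition. Let $x$ be declared, and let $v(x)$ be below a declaration with bounds $a,b$. Lemma~\ref{lem:embed}(2) leaves two cases. If $\Gamma(x)\sub\bot$, then $\Gamma(x)\sub\{\top..\bot\}$, so $\top\sub\bot$ and the algebra is trivial. Otherwise the label is $\ell$, and $\Gamma(x)\sub\{L..U\}$ with $a\le e(L)$ and $e(U)\le b$. Then \textsc{Sel} gives $a\le v(x.\ell)\le b$.

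For an undeclared variable, copy the values of a declared one. If $\Gamma$ is empty, put $v(x)=\top$ instead. In the empty context the only supertype of $\top$ is $\top$, so the condition is then vacuous by Lemma~\ref{lem:embed}(2). The remaining atoms get arbitrary values.

We have a model of $\Gamma\cup(Q_h(\Gamma)\cap\Sigma^2)$. By Lemma~\ref{lem:local}, $e(S)\le e(T)$, which means $\Gamma\vdash S\sub T$.
\end{proof}

\section{Lower Bound for Subtyping with Kernel Quantifiers}\label{sec:lower}

\begin{definition}[Plain Types]
A type is \emph{plain} if it is built from type variables, unary covariant constructors and quantifiers over type variables, and both sides of every inequality in its headers begin with a constructor. A judgment is plain if its types are plain and both sides of every assumption begin with a constructor.
\end{definition}

\begin{theorem}[\Tower-Completeness]\label{thm:lower}
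Subtyping in \OLA{}, \OLE{} and \DK{} is \Tower-complete. In the first two systems, this holds already for plain judgments.
\end{theorem}

We first encode a small language of programs that walk over a tree and add nodes to it. We then write a program that simulates a Turing machine, using nested counters in the manner of Stockmeyer~\cite{Stockmeyer74}. Finally, we translate plain judgments to \DK{}.

\subsection{Tree Programs as Assumptions}

Fix $m\ge1$. In this section a \emph{tree} is a finite tree of height at most $m+2$ with root $r$, whose other nodes are labelled $\s c$, $0$ or $1$. Nodes are type variables.

\begin{definition}[Programs]
A \emph{program} is a finite set of clauses over relation symbols, of the forms
\[
R\supseteq\s{up},\qquad R\supseteq\s{down}_a,\qquad R\supseteq R_1;R_2,\qquad R\supseteq\s{new}_a\,R_1 .
\]
It denotes the least family of binary relations $R^t$ on the trees $t$ that satisfies the clauses. Here $\s{up}$ relates a node to its parent, $\s{down}_a$ relates a node to its children labelled $a$, and the semicolon is composition. The relation $\s{new}_a\,R_1$ consists of the pairs $(x,r)$ such that $x$ has depth less than $m+2$ and $(z,r)\in R_1^{t'}$, where $t'$ is $t$ with a new child $z$ of $x$ labelled $a$.
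\end{definition}

Take unary covariant constructors $\s{in}_R,\s{out}_R$ for each symbol $R$, and $F_\kappa,G_\kappa$ for each clause $\kappa$. We define lists of inequalities $E_k(x)$ and $H_{k,a}(p,x)$ by downward recursion on $k\le m+2$. For each clause $\kappa=(R\supseteq R_1;R_2)$, the list $E_k(x)$ contains
\begin{equation}\label{eq:comp}
\begin{gathered}
\s{in}_R(x)\le F_\kappa(\s{in}_{R_1}(x)),\qquad
F_\kappa(\s{out}_{R_1}(x))\le G_\kappa(\s{in}_{R_2}(x)),\\
G_\kappa(\s{out}_{R_2}(x))\le\s{out}_R(x).
\end{gathered}
\end{equation}
If $k<m+2$, then for each clause $\kappa=(R\supseteq\s{new}_a\,R_1)$ it contains, with $H=H_{k+1,a}(x,z)$,
\begin{equation}\label{eq:new}
\s{in}_R(x)\le F_\kappa(\forall z[H].\,\s{in}_{R_1}(z)),\qquad
F_\kappa(\forall z[H].\,\s{out}_{R_1}(r))\le\s{out}_R(r).
\end{equation}
The list $H_{k,a}(p,x)$ consists of $E_k(x)$, of $\s{in}_R(x)\le\s{out}_R(p)$ for each clause $R\supseteq\s{up}$, and of $\s{in}_R(p)\le\s{out}_R(x)$ for each clause $R\supseteq\s{down}_a$.

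For a tree $t$, let $A_t$ consist of $E_0(r)$ and of $H_{k,a}(p,x)$ for each non-root node $x$ with depth $k$, label $a$ and parent $p$.

\begin{lemma}[Encoding]\label{lem:encode}
For nodes $x,y$ of $t$, we have $(x,y)\in R^t$ if and only if $A_t\vdash\s{in}_R(x)\le\s{out}_R(y)$. This holds in both \OLA{} and \OLE{}.
\end{lemma}
\begin{proof}
The `only if' direction is by induction on the definition of $R^t$. The clauses for $\s{up}$ and $\s{down}_a$ give assumptions. Composition follows from~\eqref{eq:comp} by monotonicity and transitivity. For $\s{new}_a$, note that $A_{t'}=A_t\cup H$. Apply \textsc{All} with the header $H$ on both sides, then monotonicity and~\eqref{eq:new}.

For the `if' direction, we use induction on the rank $h$, for all trees at once. Let $Q$ be the restriction of $Q_h(A_t)$ to plain types. On plain types, let $\preceq_0$ be equality, and let $\preceq_{j+1}$ be the reflexive and transitive closure of the following \emph{links}: the members of $A_t$, the members of $Q$, and the pairs $(F(S),F(T))$ with $S\preceq_jT$. Let $\preceq$ be the union of this increasing sequence.

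Adjoin a new least and a new greatest element, fixed by the unary constructors, and apply Lemma~\ref{lem:embed}. Value the plain atoms by $e$ and the term variables by $\top$. The algebra is nontrivial and its declarations are constantly $\bot$, so this is a model of $A_t\cup Q$. By Lemma~\ref{lem:local}, $\s{in}_R(x)\preceq_j\s{out}_R(y)$ for some $j$. We show by a second induction, on $j$, that this implies $(x,y)\in R^t$.

No link starts at a variable. Hence only an assumption can lead away from $\s{in}_R(x)$, and no link leads away from a type $\s{out}_R(y')$. The chain of links thus starts with an assumption for a clause $\kappa$ with head $R$.

\textbf{Case $\s{up}$ or $\s{down}_a$.} This assumption ends the chain, and $(x,y)\in R^t$.

\textbf{Case $R_1;R_2$.} Only assumptions change the outermost constructor. So the chain uses the three inequalities~\eqref{eq:comp} in order, at $x$, at some node $u$, and at $y$, with monotonicity links between them. Therefore $\s{in}_{R_1}(x)\preceq_{j-1}\s{out}_{R_1}(u)$ and $\s{in}_{R_2}(u)\preceq_{j-1}\s{out}_{R_2}(y)$. The second induction hypothesis applies.

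\textbf{Case $\s{new}_a\,R_1$.} In the same way, $y=r$ and $\forall z[H].\,\s{in}_{R_1}(z)\preceq\forall z[H'].\,\s{out}_{R_1}(r)$, where $H$ is the header in~\eqref{eq:new} at $x$. These two types differ. All links from quantified types belong to $Q$, which is transitive, so the pair is in $Q$. Hence $A_t\cup H\vdash_{h-1}\s{in}_{R_1}(z)\le\s{out}_{R_1}(r)$. Since $A_t\cup H=A_{t'}$, the first induction hypothesis applies.
\end{proof}

\subsection{Simulating a Turing Machine}

Let $N_0=1$ and $N_{k+1}=2^{N_k}$. A finite automaton over $\{0,1\}^2$ reads pairs of words of equal length. We reduce from the following problem.

\begin{quote}
Given $m\ge1$ in unary and automata $\s{Init},\s{Step},\s{Final}$, where $\s{Init}$ and $\s{Final}$ accept only pairs of equal words, are there words $w^0,\dots,w^s$ of length $N_{m-1}$ such that $\s{Init}$ accepts $(w^0,w^0)$, $\s{Step}$ accepts each $(w^i,w^{i+1})$, and $\s{Final}$ accepts $(w^s,w^s)$?
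\end{quote}

This problem is \Tower-hard. Indeed, write each tape square of a Turing machine, with the state if the head is there, as a block of bits whose length is a power of two. Finite automata recognize the initial configuration, the step relation and the accepting configurations. For a machine with a \Tower{} time bound, an elementary value of $m$ provides enough space.

\paragraph{Counters}
For $0\le k\le m$, a \emph{$k$-cell} is a node labelled $\s c$ at depth $m+1-k$. The root is the only $(m+1)$-cell. The \emph{subcells} of a cell are its children labelled $\s c$, and its \emph{marks} are its children labelled $0$ or $1$.

Every $0$-cell is \emph{complete} and has \emph{value} $0$. For $k<m$, a $(k+1)$-cell is complete with \emph{word} $w\in\{0,1\}^{N_k}$ if its subcells are complete and
\[
\{(i,b):\text{some subcell of value $i$ has a mark $b$}\}=\{(i,w_i):i<N_k\}.
\]
Its value is then $\sum_iw_i2^i<N_{k+1}$. Repeated and unmarked subcells are allowed. The marks of a cell affect neither its own completeness nor its value.

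\paragraph{Reading}
Let $\s{First}$, $\s{Last}$, $\s{Next}$ and $\s{Prev}$ be automata that accept $(w,w')$ when, respectively, both words are all zeros, both are all ones, $w'=w+1$, and $w'=w-1$. Numbers are written with the least significant bit first, and there is no overflow. We take the seven automata to have disjoint state sets and one initial state each.

Long compositions below abbreviate clauses with auxiliary symbols. Write $\s{cell}$ for $\s{down}_{\s c}$, and $\s{bit}_b$ for $\s{down}_b;\s{up}$. The program contains $\s{First}_0\supseteq\s{up};\s{cell}$ and $\s{Last}_0\supseteq\s{up};\s{cell}$, and no clause for $\s{Next}_0$ or $\s{Prev}_0$. For each $k<m$ and each of the seven automata $\Aut$, with initial state $q_0$, it contains
\[
\Aut_{k+1}\supseteq\s{cell};\s{First}_k;\s{Run}_{k,q_0};\s{up}.
\]
For each transition from $q$ to $q'$ on $(b,b')$, it contains
\begin{align*}
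\s{Run}_{k,q}&\supseteq\s{bit}_b;\s{Next}_k;\s{Run}_{k,q'};\s{Prev}_k;\s{bit}_{b'},\\
\s{Run}_{k,q}&\supseteq\s{bit}_b;\s{Last}_k;\s{up};\s{up};\s{cell};\s{cell};\s{Last}_k;\s{bit}_{b'}\qquad\text{if $q'$ is final.}
\end{align*}

\begin{lemma}[Reading]\label{lem:read}
Let $u$ be a $(k+1)$-cell of $t$ whose subcells are complete, and let $x$ be one of them. The relations $\s{First}_k$, $\s{Last}_k$, $\s{Next}_k$ and $\s{Prev}_k$ relate $x$ exactly to the subcells $x'$ of $u$ such that, respectively, both values are $0$, both are $N_k-1$, the value of $x'$ is one more, and the value of $x'$ is one less. For $k\ge1$, each $\Aut_k$ relates $x$ exactly to the subcells $x'$ of $u$ such that $\Aut$ accepts the words of $x$ and $x'$.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=0$ is immediate. For $k\ge1$, the first claim follows from the second.

Let $y$ be a subcell of $x$ with value $i$. We claim that $\s{Run}_{k-1,q}$ relates $y$ to $y'$ exactly when the following hold: $y$ is marked; $y'$ is a marked subcell, of value $i$, of a subcell $x'$ of $u$; and $\Aut$ accepts from $q$ the suffixes of the words of $x$ and $x'$ that start at position $i$.

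We prove this by downward induction on $i$, applying the first claim inside the complete cells $x$ and $x'$. If $i=N_{k-1}-1$, only the second clause for $\s{Run}$ applies. It passes through $u$ to an arbitrary $x'$ and checks a final transition on the last bits. If $i<N_{k-1}-1$, only the first clause applies. It checks a transition on the bits at position $i$, and the rest of the run from position $i+1$. Marked subcells of value $i+1$ exist by completeness.

The clause for $\Aut_k$ uses the case $i=0$, $q=q_0$, which gives the result.
\end{proof}

\paragraph{Writing}
Assumptions cannot be retracted, so the program must never give two marks to one position. It first creates subcells freely, and then marks them in a single pass of increasing values. The remaining clauses are as follows, with $b\in\{0,1\}$ and $0\le k<m$ unless stated otherwise.
\begin{align*}
\s{Build}_0&\supseteq\s{up};\s{Build}_1 &
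\s{Cont}_k&\supseteq\s{up};\s{Next}_k;\s{Mark}_k\\
\s{Build}_{k+1}&\supseteq\s{new}_{\s c}\,\s{Build}_k\quad(k\le m) &
\s{Cont}_k&\supseteq\s{up};\s{Last}_k;\s{up};\s{up};\s{Build}_{k+2}\\
\s{Build}_{k+1}&\supseteq\s{cell};\s{First}_k;\s{Mark}_k &
\s{Build}_{m+1}&\supseteq\s{cell};\s{Init}_m;\s{Go}\\
\s{Mark}_k&\supseteq\s{new}_b\,\s{Cont}_k &
\s{Go}&\supseteq\s{Step}_m;\s{Go}\\
&&\s{Go}&\supseteq\s{Final}_m;\s{up}
\end{align*}

\begin{lemma}[Simulation]\label{lem:simulate}
The instance is positive if and only if $(r,r)\in\s{Build}_{m+1}^{t_0}$, where $t_0$ is the one-node tree.
\end{lemma}
\begin{proof}
A derivation of this fact is a finite sequence of \emph{states} $(W,t,x)$, each standing for the goal $(x,r)\in W^t$. The writing clauses lead from one state to the next, and the last clause ends the sequence. Define the \emph{active cell} to be $x$ in a $\s{Build}$ state, the parent of $x$ in a $\s{Mark}$ state, and the grandparent of $x$ in a $\s{Cont}$ state. Until $\s{Go}$ is reached, the following invariant holds.
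\begin{enumerate}
\item Every cell other than the active cell and its ancestors is complete.
\item No subcell of a proper ancestor of the active cell is marked.
\item In a $\s{Build}$ state, no subcell of the active cell is marked. In a $\s{Mark}$ state at a cell of value $i$, these subcells carry exactly one mark for each value below $i$, and no others. In a $\s{Cont}$ state at a mark on a cell of value $i$, the same holds for the values up to and including $i$.
\end{enumerate}
The invariant holds initially. By (1), Lemma~\ref{lem:read} describes each use of a reading relation. Creating a cell preserves the invariant by (3). Leaving a $0$-cell preserves it by (2). The marking pass starts at value $0$, adds one mark, and moves to the next value, which maintains (3). It can end only after value $N_k-1$. The active cell is then complete, and its parent becomes active, with unmarked subcells by (2).

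When $\s{Go}$ is reached, all subcells of the root are complete, and the tree no longer changes. By Lemma~\ref{lem:read}, the words of the $m$-cells visited from then on form a solution.

Conversely, from $\s{Build}_k$ at a new $k$-cell with $k\le m$, the program can make that cell complete with any chosen value and return to $\s{Build}_{k+1}$ at its parent. This follows by induction on $k$: create one subcell of each value, then mark the subcells in order. Given a solution, create an $m$-cell for each of its words and visit these cells in order.
\end{proof}

\subsection{Translation to \texorpdfstring{\DK{}}{Kernel D<:}}

Give each unary constructor $F$ its own \emph{tag} $\tau_F$, a type $\forall(w:\bot)\cdots\forall(w:\bot)\,\top$ with at least one quantifier. Associate a term variable $x$ with each type variable $X$. Translate plain types as follows, where the variables $w,w_i$ are fresh:
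\begin{gather*}
X^*=x.\ell,\qquad F(T)^*=\forall(w:\tau_F)\,T^*,\\
(\forall X[L_1\le U_1,\dots,L_j\le U_j].\,T)^*=\forall(x:\top)\,\forall(w_1:\{L_1^*..U_1^*\})\cdots\forall(w_j:\{L_j^*..U_j^*\})\,T^* .
\end{gather*}
No translation begins with a quantifier bounded by a declaration, so the translation is injective.

A context $\Gamma$ \emph{represents} plain assumptions $A$ if its bounds are the types $\{L^*..U^*\}$ for all $(L\le U)\in A$, together with any number of tags and copies of $\top$, and the variables associated with type variables have bound $\top$.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $A\vdash S\le T$ be a plain judgment and let $\Gamma$ represent $A$. If $\Gamma\vdash S^*\sub T^*$ in \DK{}, then $A\vdash S\le T$ in \OLA{}.
\end{lemma}
\begin{proof}
The \emph{depth} of a derivation is the largest number of rule instances other than transitivity on a branch. We first show that, in any representing context, a derivation of depth at most $k$ yields a possibly empty chain of the following links:
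\begin{enumerate}
\item[(a)] from $\bot$ to any type, and from any type to $\top$;
\item[(b)] conclusions of \textsc{Bnd} or \textsc{K-All} whose premises have depth less than $k$;
\item[(c)] from $L^*$ to $w.\ell$ and from $w.\ell$ to $U^*$, where $\Gamma(w)=\{L^*..U^*\}$.
\end{enumerate}
In (c), both $L^*$ and $U^*$ are quantified types whose bound is a tag.

We use induction on $k$. After splitting at transitivity, only \textsc{Sel} needs an argument. Its premise $\Gamma(w)\sub\{L'..U'\}$ has a chain by induction. A chain from $\top$ stays at $\top$. A chain from a tag visits only $\top$ and quantified types with bound $\bot$. A chain from a declaration visits only declarations and $\top$. So $\Gamma(w)=\{L^*..U^*\}$, and the chain consists of \textsc{Bnd} links. Composing their premises gives $L'\sub L^*$ and $U^*\sub U'$ at depth less than $k$. These have chains by induction, and a link (c) completes each of them.

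We now prove the lemma by induction on the depth. The case $S=T$ is trivial, so assume $S\ne T$. The chain from $S^*$ to $T^*$ avoids $\top$.

\textbf{Case $S=X$.} The only link from $x.\ell$ leads to $\top$, so this case is impossible.

\textbf{Case $S=F(S')$.} The chain alternates runs of \textsc{K-All} links with pairs of links (c). Each such pair is an assumption of $A$. A nonempty run leads from some $G(S_1)^*$ to some $G(S_2)^*$. Composing its premises gives $\Gamma,w:\tau_G\vdash S_1^*\sub S_2^*$ at smaller depth. By induction and monotonicity, $A\vdash G(S_1)\le G(S_2)$. Transitivity concludes.

\textbf{Case $S=\forall X[C].\,S'$.} A chain that avoids $\top$ and starts at a quantified type whose bound is not a tag consists of \textsc{K-All} links. Its two ends thus have the same bound, and their bodies are related at smaller depth. Apply this to each of the $|C|+1$ leading quantifiers of $S^*$. We find that $T^*$ has the same leading quantifiers, followed by a type $T^\circ$. Moreover, $S'^*\sub T^\circ$ holds at smaller depth in a context that represents $A\cup C$. A chain from a translation never reaches a quantified type bounded by a declaration. Hence $T=\forall X[C].\,T'$ with $T^\circ=T'^*$. Induction and \textsc{All} conclude.
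\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Membership is given by Theorems~\ref{thm:main} and~\ref{thm:conservative}. Let $R=\s{Build}_{m+1}$. By Lemmas~\ref{lem:encode} and~\ref{lem:simulate}, an instance is positive exactly when the plain judgment $E_0(r)\vdash\s{in}_R(r)\le\s{out}_R(r)$ is derivable. The program has polynomial size and the recursion defining $E_0$ has $m+3$ levels, so the judgment can be computed in exponential time. This proves hardness for \OLA{} and \OLE{}.

For \DK{}, translate this judgment, using a representing context. If the translation is derivable, the instance is positive by Lemma~\ref{lem:reflect}. For the converse, repeat the `only if' induction of Lemma~\ref{lem:encode} for all contexts that represent $A_t$. An assumption becomes two uses of \textsc{Sel} joined by transitivity. Monotonicity becomes \textsc{K-All} with a tag as bound. A use of \textsc{All} with identical headers becomes a sequence of uses of \textsc{K-All}. Each of these steps leads to a representing context again.
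\end{proof}

\section{Related Work}

Guilloud and Kun\v{c}ak decide orthologic entailment with axioms~\cite{GK24} and with constructors~\cite{GK25}. We use the latter result as a subroutine for all reasoning at the surface of types. Locality lets us do so without extending their cut elimination proof to binders.

The kernel rule is due to Cardelli and Wegner~\cite{CW85}. Pierce~\cite{Pierce94} proved that the full rule makes subtyping in $F_{<:}$ undecidable. Glew~\cite{Glew12} decides kernel subtyping with F-bounded quantifiers and equirecursive types. Castagna and Pierce~\cite{CP94} obtain decidable subtyping by ignoring bounds when bodies are compared, and Xiao and Sun~\cite{XS26} recently decided type checking for that system. In these calculi an assumption bounds a variable from above. It cannot relate two arbitrary types.

For \Dsub{}, Nieto~\cite{Nieto17} gave a terminating algorithm. Hu and Lhot\'ak~\cite{HL20} characterized the fragment that it decides and extended it with the strong kernel rule. Both fragments omit bad bounds. Mackay et al.~\cite{Mackay20} obtain decidable subtyping for path-dependent types in restricted variants of Wyvern. Trifonov and Smith~\cite{TS96} compare constrained type schemes, and System FCCT~\cite{FCCT26} has first-class constraints that can be discharged. Those relations involve instantiation and differ from ours.

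Merging isomorphic scopes is a known technique. It appears in decision procedures for the positive fragment of intuitionistic logic, due to Mints~\cite{Mints68} and to Dowek and Jiang~\cite{DJ06}. It also underlies the finiteness of cores of bounded tree-depth~\cite{NO06}. Lemma~\ref{lem:count} is an instance of this technique. What makes it applicable here is Lemma~\ref{lem:descent}, which keeps a separate tree for each side of the goal.

Nested counters go back to Stockmeyer~\cite{Stockmeyer74}. Schubert, Urzyczyn and Walukiewicz-Chrz\k{a}szcz~\cite{SUW15} prove a non-elementary lower bound for a restricted form of positive quantification. The use of matching constructors to express composition in~\eqref{eq:comp} is familiar from the connection between set constraints and context-free reachability~\cite{MR00}.

\section{Conclusions}

Under the kernel rule, subtyping with arbitrary assumptions and full transitivity remains decidable when constrained quantifiers and path-dependent types are added to orthologic. For \Dsub{}, restricting the quantifier rule is therefore enough to make subtyping decidable, although no complete algorithm runs in elementary time. For constrained polymorphism without type members, keeping quantifiers out of assumptions and constraints restores polynomial time.

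Our argument relies on ranks being unchanged when a header is replaced by a matching one. It does not cover headers whose equivalence must itself be proved with the quantifier rule. That variant, the strong kernel rule with bad bounds, and the typing of terms remain open here.

\begin{thebibliography}{99}
\small
\bibitem{Amin16} N. Amin, S. Gr\"utter, M. Odersky, T. Rompf and S. Stucki. The essence of dependent object types. In \emph{A List of Successes That Can Change the World}, Springer, 2016.
\bibitem{CW85} L. Cardelli and P. Wegner. On understanding types, data abstraction, and polymorphism. \emph{ACM Computing Surveys} 17(4), 1985.
\bibitem{CP94} G. Castagna and B. C. Pierce. Decidable bounded quantification. POPL 1994.
\bibitem{DJ06} G. Dowek and Y. Jiang. Eigenvariables, bracketing and the decidability of positive minimal predicate logic. \emph{Theoretical Computer Science} 360, 2006.
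\bibitem{FCCT26} First-class constrained types: elaboration, type inference, approximation, and a characterization of termination. ICFP 2026.
\bibitem{Glew12} N. Glew. Subtyping for F-bounded quantifiers and equirecursive types. arXiv:1202.2486, 2012.
\bibitem{GK24} S. Guilloud and V. Kun\v{c}ak. Orthologic with axioms. POPL 2024.
\bibitem{GK25} S. Guilloud and V. Kun\v{c}ak. Orthologic type systems. arXiv preprint, July 2025.
\bibitem{HL20} J. Z. S. Hu and O. Lhot\'ak. Undecidability of $D_{<:}$ and its decidable fragments. POPL 2020. Numbering follows arXiv:1908.05294.
\bibitem{Mackay20} J. Mackay, A. Potanin, J. Aldrich and L. Groves. Decidable subtyping for path dependent types. POPL 2020.
\bibitem{MR00} D. Melski and T. Reps. Interconvertibility of a class of set constraints and context-free-language reachability. \emph{Theoretical Computer Science} 248, 2000.
\bibitem{Mints68} G. E. Mints. Solvability of the problem of deducibility in LJ for a class of formulas not containing negative occurrences of quantifiers. \emph{Proceedings of the Steklov Institute of Mathematics} 98, 1968.
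\bibitem{NO06} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. \emph{European Journal of Combinatorics} 27(6), 2006.
\bibitem{Nieto17} A. Nieto. Towards algorithmic typing for DOT. arXiv:1708.05437, 2017.
\bibitem{Pierce94} B. C. Pierce. Bounded quantification is undecidable. \emph{Information and Computation} 112(1), 1994.
\bibitem{Schmitz16} S. Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Transactions on Computation Theory} 8(1), 2016.
\bibitem{SUW15} A. Schubert, P. Urzyczyn and D. Walukiewicz-Chrz\k{a}szcz. Restricted positive quantification is not elementary. TYPES 2014.
\bibitem{Stockmeyer74} L. J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{TS96} V. Trifonov and S. Smith. Subtyping constrained types. SAS 1996.
\bibitem{XS26} M. Xiao and Y. Sun. Typechecking without minimum types: finite bases and backward checking for $F_{<:}^{\top}$. arXiv:2610.20356, 2026.
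\end{thebibliography}

\appendix
\section{Additional Lemmas and Proofs}

The normal form of~\cite{HL20}, taken with \textsc{K-All}, replaces \textsc{Sel} and transitivity in \DK{} by
\[
\frac{\Gamma\vdash\Gamma(x)\sub\{S..\top\}}{\Gamma\vdash S\sub x.\ell}\ \textsc{Sel1}
\qquad
\frac{\Gamma\vdash\Gamma(x)\sub\{\bot..U\}}{\Gamma\vdash x.\ell\sub U}\ \textsc{Sel2}
\]
\[
\frac{\Gamma\vdash\Gamma(x)\sub\{S..\top\}\qquad\Gamma\vdash\Gamma(x)\sub\{\bot..U\}}{\Gamma\vdash S\sub U}\ \textsc{BB}
\]
The next proof adapts~\cite[Theorem~10]{HL20}, which treats the full quantifier rule.

\begin{lemma}\label{lem:bb}
This normal form derives the same judgments as \DK{}.
\end{lemma}
\begin{proof}
Its rules are derivable in \DK{}. For the converse, it suffices to show that transitivity is admissible, since \textsc{Sel} then follows from \textsc{Bnd}, \textsc{Sel1} and \textsc{Sel2}.

Call an occurrence of a type in a goal \emph{accessible} if only declarations lie above it. The right side of the goal is positive, the left side is negative, and the sign changes on entering a lower bound. We prove a stronger claim. Suppose that a derivable goal has an accessible occurrence of $T$. If it is positive and $T\sub T'$ is derivable, or negative and $T'\sub T$ is derivable, then replacing this occurrence by $T'$ gives a derivable goal. We use induction on the total size of the two derivations.

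Suppose first that the occurrence is not a whole side, and consider the last rule deriving the goal. The axioms for $\top$ and $\bot$ still apply after the replacement. After reflexivity, use \textsc{Bnd} along the path to the occurrence, and then the second derivation. The rule \textsc{K-All} has no such occurrence. For \textsc{Bnd}, \textsc{Sel1}, \textsc{Sel2} and \textsc{BB}, the occurrence is accessible in a premise with the same sign, and induction applies.

Otherwise we have derivations of $S\sub T$ and $T\sub U$, and want $S\sub U$. This is immediate if either is reflexivity, the first is the axiom for $\bot$, or the second is the axiom for $\top$. If the first ends with \textsc{Sel2} or \textsc{BB}, replace $T$ by $U$ in its premise by induction. If the second ends with \textsc{Sel1} or \textsc{BB}, replace $T$ by $S$ in its premise.

In the remaining cases, the shape of $T$ leaves three pairs of rules. For two instances of \textsc{Bnd}, or two of \textsc{K-All}, compose the premises by induction. For \textsc{Sel1} followed by \textsc{Sel2}, apply \textsc{BB}.
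\end{proof}

\end{document}
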